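\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rare Honesty, Bounded Records, and Cooperation between Generations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Each generation can give its predecessor a benefit $b$ at a privately known loss, and sees only the last $m$ actions. When everyone is strategic, Bhaskar's anti-folk theorem says that nobody helps, however large $m$ is. We show that an exponentially small share $\pi$ of honest agents, who follow a code of conduct, reverses this conclusion. For every atomless distribution of nonnegative losses under which a complete record can sustain full cooperation, a share $\pi\geq e\,m\,2^{1-m}$ sustains it with $m$ entries, under a stationary code chosen for the environment. The exponential rate is optimal: if losses are uniform on $[0,b]$, the probability of help never exceeds $2^m\pi$, whatever the code and the equilibrium. The proof constructs a cooperative equilibrium without honest agents in which the influence of the past fades at any geometric rate above one half. Adding $N$ entries allows every complete-record equilibrium to be reproduced for $N$ periods. For losses uniform on $[0,1]$ and $b>1$, we obtain the exact condition for full cooperation when $\pi\leq1-1/b$, and a parameter-free code that makes every stationary equilibrium fully cooperative when $\pi\geq b^{-m}$. The main result can fail if losses may be negative.
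\end{abstract}

\section{Introduction}\label{sec:intro}

Many obligations run in one direction. Workers support retirees, and junior colleagues do favors for seniors who are about to leave. The beneficiary cannot repay, so any reward must come from the next generation. That generation needs to know whether a refusal to help was selfish or was a deserved punishment. The answer depends on what the previous generation did, and on why it did so. No finite list of past actions settles the matter.

\citet{Bhaskar1998} showed that this regress is fatal. With privately observed payoff shocks, an agent has no reason to react to the oldest action she can see, because her successor will not see it. The second-oldest action is then useless too, and so on until nobody helps. \citet{LiLukyanov2025} obtain cooperation from a one-bit record, despite private shocks, by adding honest agents who follow a rule. Their mechanism needs a great deal of honesty: all strategic young agents cooperate only if at least half of the population is honest. How many honest agents does a society with a bounded record really need?

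We show that the required share falls exponentially with the length of the record, and we identify the rate. A young agent can give her predecessor a benefit $b$ at a private loss $\ell\geq0$, drawn from an atomless distribution. She sees the last $m$ actions. With probability $\pi$ she is honest and follows a publicly known code. Full cooperation is impossible unless $\ell\leq b$ almost surely, even with a complete record. Theorem~\ref{thm:main} shows that, under this necessary condition alone,
\[
\pi\geq e\,m\,2^{1-m}
\]
is enough for a stationary equilibrium in which everyone helps, given a suitable code. Thirteen entries suffice if one agent in a hundred is honest, and twenty-eight suffice for one in a million. These numbers do not depend on $b$ or on the loss distribution, which may have gaps, thin tails, or no density. Conversely, for one such distribution no code works when $\pi<2^{-m}$. The record length that works for all of them is therefore $(1+o(1))\log_2(1/\pi)$.

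The result does not follow from approximating a familiar equilibrium. Under grim trigger, an arbitrarily remote refusal changes the behavior of the whole population, and a few honest agents cannot make up for its disappearance from the record. What is needed is an equilibrium that nearly forgets by itself. Theorem~\ref{thm:fading} provides one. The influence of a past action can be divided between the successor who follows help and the successor who follows refusal. In the right units, found by a fixed-point argument, each receives about half. After $m$ generations the influence that remains is small enough for honest agents to carry it alone.

The construction reaches beyond full cooperation. As honesty vanishes and records grow slightly faster than the bound above requires, the limits of equilibria, taken over all codes, are exactly the equilibria of the complete-record game (Theorem~\ref{thm:folk}). With no honest agents, the same records support only universal refusal.

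Two qualifications matter. The code in the general theorem depends on the environment and may randomize off the equilibrium path. The theorem also gives existence rather than uniqueness. For the uniform losses of \citet{LiLukyanov2025} we can say more. The fixed code ``help if and only if the record shows no refusal'' makes \emph{every} stationary equilibrium fully cooperative once $\pi\geq b^{-m}$. When $\pi\leq1-1/b$, we also determine exactly whether any code can sustain full cooperation.

Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:model} sets out the model. Section~\ref{sec:unraveling} bounds what honesty can achieve. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:folk} recovers the whole equilibrium set. Section~\ref{sec:uniform} treats uniform losses. Section~\ref{sec:robust} examines the payoff assumptions, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendix.

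\section{Related literature}\label{sec:literature}

The game is the consumption-loan model of \citet{Samuelson1958} in the strategic form studied by \citet{Hammond1975}. \citet{Bhaskar1998} shows that bounded memory rules out transfers in pure strategies, and that the mixed equilibria which support them do not survive payoff perturbations. \citet{BMM2013} develop the argument into a foundation for Markov equilibrium in sequential games. Our lower bound is a quantitative version of Bhaskar's induction. Our positive results show that, in the transfer game, its conclusion is overturned by a share of commitment types that is exponentially small in memory. \citet{BMM2008} use infinite-history strategies to purify mixed equilibria of the repeated Prisoner's Dilemma as shocks become small. That is the closest precedent we know for Theorem~\ref{thm:fading}, where the shock distribution is instead fixed and the decay rate is independent of it.

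That a little commitment can stop unraveling is the insight of \citet{KMRW1982}. \citet{FudenbergMaskin1986} choose the commitment type to suit the target outcome, as we do. Those arguments concern long-lived players who imitate a type before a terminal date. Here every agent acts once, and in the main model nobody cares about her predecessor's type. \citet{AcemogluWolitzky2014} and \citet{AcemogluJackson2015} place committed agents in chains of short-lived players, but with coordination motives that make the past directly relevant. \citet{LagunoffMatsui2004} study messages and altruism as substitutes for memory.

Community enforcement with limited records is studied by \citet{Kandori1992}, \citet{HellerMohlin2018}, \citet{BhaskarThomas2019}, \citet{CFW2021}, and \citet{Pei2024}. Several of these papers use commitment types or purification, and all rely on players with many interactions. The combination of two-period lives, private losses, and honest agents comes from \citet{LiLukyanov2025}. They fix a one-bit record and a code, and solve for equilibrium. We let both vary and ask how far the honest share can fall.

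\section{Model, terminology, and applications}\label{sec:model}

\subsection{Generations and records}

Agent $t\in\{0,1,\dots\}$ is young at date $t$ and old at date $t+1$. When young, she either helps the current old agent ($a_t=1$) or refuses ($a_t=0$). She first observes the date and the \emph{record}
\[
h=(h_1,\dots,h_n)=(a_{t-1},\dots,a_{t-n}),\qquad n=\min\{t,m\}.
\]
The most recent action is listed first. If she chooses $a$, her successor sees the record $ah$, obtained by placing $a$ in front of $h$ and keeping at most $m$ entries. The record length $m$ is finite unless we speak of a \emph{complete record}, which means $m=\infty$.

\subsection{Types, payoffs, and equilibrium}

Types are private and independent across agents. An agent is honest with probability $\pi\in[0,1)$, in which case she helps with probability $s_t(h)\in[0,1]$. The family $s=(s_t)$ is the \emph{code}. Otherwise she is strategic, observes a loss $\ell_t$ with distribution function $F$, and maximizes the expectation of
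\begin{equation}\label{eq:payoff}
b\,a_{t+1}-\ell_t\,a_t,\qquad b>0.
\end{equation}
Until Section~\ref{sec:robust}, we assume that \emph{$F$ is continuous and $F(0)=0$}.

These are the payoffs in the Prisoner's Dilemma of \citet{LiLukyanov2025} when all old agents defect. In their model honest old agents cooperate. Section~\ref{sec:active} restores that feature.

Let $p_t(h)$ be the probability that agent $t$ helps at record $h$, averaged over types. Her reward gap is
\[
\Delta_t(h)=p_{t+1}(1h)-p_{t+1}(0h).
\]
A strategic agent helps if $\ell_t<b\Delta_t(h)$ and refuses if the inequality is reversed. Ties have probability zero, and beliefs about earlier types or unrecorded actions play no role. Write $\Gamma(y,z)=F(b(y-z))$. A Perfect Bayesian equilibrium is then described by a family $(p_t)$ such that, at every date and record,
\begin{equation}\label{eq:equilibrium}
p_t(h)=\pi s_t(h)+(1-\pi)q_t(h),\qquad
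q_t(h)=\Gamma\bigl(p_{t+1}(1h),p_{t+1}(0h)\bigr).
\end{equation}
In particular, $(p_t)$ is an equilibrium under \emph{some} code if and only if
\begin{equation}\label{eq:window}
p_t(h)\in W(q_t(h))\ \text{ for all }t,h,\qquad
W(q)=\bigl[(1-\pi)q,\ (1-\pi)q+\pi\bigr].
\end{equation}
Table~\ref{tab:terms} defines the remaining terms.

\begin{table}[ht]
\centering
\caption{Terminology}\label{tab:terms}
\begin{tabular}{p{0.22\textwidth}p{0.68\textwidth}}
\toprule
Term & Meaning\\
\midrule
Clear record & The record $1^m=(1,\dots,1)$.\\
Stationary & Depending only on the record. Records at dates $t<m$ are padded to length $m$ with ones.\\
Full cooperation & On the equilibrium path, every agent helps with probability one.\\
Recovery & From every record, play almost surely reaches the clear record and stays there.\\
\bottomrule
\end{tabular}
\end{table}

Since $\Delta_t(h)\leq1$, full cooperation requires $F(b)=1$. With a complete record and no honest agents, this condition is also sufficient, by grim trigger.

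\subsection{Institutional interpretation}

The sequence of agents may be a family line, the successive holders of an office, or one chain of matches in a large population. The record is an archive with a retention limit. Honest agents are those who comply with a professional or legal code whether or not it pays.

The retention limit applies to all information about the past. It excludes a label that is updated forever from the previous label, as in \citet{Kandori1992}, because such a label can carry an arbitrarily old event. The scores constructed below are used only to calculate strategies. Nobody observes or stores them in the bounded-record game.

\section{Unraveling}\label{sec:unraveling}

Fix an equilibrium. The \emph{influence} $I_k$ of entry $k$ is the supremum of $|p_t(h)-p_t(h')|$ over dates $t\geq k$ and records $h,h'$ that differ only in entry $k$. Only honest agents respond to the oldest entry, so $I_m\leq\pi$. Their response gives strategic agents a reason to respond to entry $m-1$, and the effect travels toward the present.

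\begin{lemma}\label{lem:unravel}
Fix a finite $m$, any code, and any equilibrium.
\begin{enumerate}[label=(\roman*)]
\item If $\pi=0$, then $p_t(h)=0$ at every date and record.
\item If $F$ is $L$-Lipschitz, then at every date and record
\[
q_t(h)\leq bL\pi\sum_{i=0}^{m-1}\bigl[2bL(1-\pi)\bigr]^i .
\]
\end{enumerate}
\end{lemma}

Part (i) is Bhaskar's theorem in the present model. The factor two in part (ii) appears because an entry can affect both the reward for helping and the treatment that follows refusal. The bound allows the effect of honesty to grow geometrically, but does not show that it can. Where $F$ is flat, a small change in the reward gap has no effect at all.

\section{Cooperation with rare honesty}\label{sec:main}

Let
\[
\varepsilon_m=e\,m\,2^{1-m},
\]
where $e$ is the base of the natural logarithm.

\begin{theorem}\label{thm:main}
Fix $b>0$, a finite $m$, and $\pi\in(0,1)$.
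\begin{enumerate}[label=(\roman*)]
\item Let $F$ be continuous with $F(0)=0$ and $F(b)=1$. If $\pi\geq\varepsilon_m$, there are a stationary code and a stationary equilibrium with full cooperation. If $F(\bar\ell)=1$ for some $\bar\ell<b$, this equilibrium also has recovery.
\item Let losses be uniform on $[0,b]$. Under every code and in every equilibrium, stationary or not, $p_t(h)\leq2^m\pi$ at every date and record.
\end{enumerate}
\end{theorem}

Let $m^*(\pi)$ be the shortest record length such that, for every $F$ in part (i), some code sustains full cooperation. As $\pi\to0$, the theorem gives
\begin{equation}\label{eq:mstar}
\log_2\frac1\pi\ \leq\ m^*(\pi)\ \leq\ \log_2\frac1\pi+\log_2\log_2\frac1\pi+O(1).
\end{equation}
In the uniform example the transition is abrupt. With $j$ entries fewer than $\log_2(1/\pi)$, the probability of help is at most $2^{-j}$.

The proof of part (i) has two steps. We first build a complete-record equilibrium that forgets quickly, and then use honest agents to cut off what remains of the past.

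\subsection{A score that forgets}

Call a continuous function $\Gamma:[0,1]^2\to[0,1]$ \emph{admissible} if it is nondecreasing in its first argument, nonincreasing in its second, and satisfies
\[
\Gamma(y,y)=0\ \text{ for all }y,\qquad \Gamma(1,0)=1.
\]
The function $\Gamma(y,z)=F(b(y-z))$ is admissible when $F(b)=1$.

As in \citet{APS1990}, we summarize history by what has been promised. The old agent has a score $x\in[-1,1]$ and is to be helped with probability $P(x)$. The young agent receives the score $r(x)$ if she helps and $-r(x)$ if she refuses. Strategic agents keep the promise precisely when
\begin{equation}\label{eq:promise}
P(x)=\Gamma\bigl(P(r(x)),P(-r(x))\bigr).
\end{equation}

\begin{lemma}\label{lem:score}
Let $\Gamma$ be admissible and $\eta\in(0,1/2)$. There are continuous nondecreasing functions $P,r:[-1,1]\to[0,1]$, both equal to $0$ at $-1$ and to $1$ at $1$, that satisfy \eqref{eq:promise} and
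\begin{equation}\label{eq:budget}
(1-\eta)\,r(x)+\eta\,P(x)=\frac{1+x}{2}.
\end{equation}
\end{lemma}

Equation \eqref{eq:budget} is what removes the loss distribution from the bounds. Two nondecreasing functions add up to a line of slope one half, so neither can be steeper than that line. Hence $P$ is $1/(2\eta)$-Lipschitz and $r$ is $\rho$-Lipschitz, where
\[
\rho=\frac1{2(1-\eta)}<1.
\]
A flat part of $F$ is absorbed by a flat part of $P$. A steep part is absorbed by letting $r$ move slowly.

Put $\psi_1=r$ and $\psi_0=-r$. For a word $w\in\{0,1\}^n$, define
\[
\psi_w=\psi_{w_1}\circ\dots\circ\psi_{w_n},\qquad
X_w=\psi_w([-1,1]),\qquad J_w=P(X_w).
\]
The compact interval $J_w$ contains every promise that can follow the recent actions $w$. Its length satisfies
\begin{equation}\label{eq:length}
|J_w|\leq\frac{\rho^{\,n}}{\eta}.
\end{equation}

\begin{theorem}\label{thm:fading}
Consider the complete-record game with $\pi=0$, where $F$ is continuous, $F(0)=0$, and $F(b)=1$. For every $\rho\in(1/2,1)$, there is an equilibrium with full cooperation in which the probabilities of help after any two histories that share their last $n$ actions differ by at most $2\rho^{\,n+1}/(2\rho-1)$. If losses are uniform on $[0,b]$, nobody helps in any equilibrium with $I_k=o(2^{-k})$.
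\end{theorem}

Bhaskar's conclusion thus depends on the distant past having exactly no influence. It fails if that influence is merely required to shrink by, say, forty percent per generation.

\subsection{Cutting off the past}

When the oldest entry is about to be lost, strategic agents must behave identically at the two records that differ only in that entry. If the two promises are within $\pi$ of each other, honest agents can supply the difference. The next lemma arranges this exactly, including near probabilities zero and one.

\begin{lemma}\label{lem:cut}
Let $k\geq2$ and $\pi\in(0,1)$. Let $P,r:[-1,1]\to[0,1]$ be continuous and satisfy \eqref{eq:promise}, and suppose $|J_w|\leq\pi$ for all $w\in\{0,1\}^{k-1}$. There are points $x_w\in X_w$ such that the function
\[
p^\circ(a,w)=P(\psi_a(x_w))
\]
on $\{0,1\}^k$ satisfies, for all $w\in\{0,1\}^{k-1}$ and $a\in\{0,1\}$,
\begin{equation}\label{eq:cut}
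p^\circ(w,a)\in J_w\subseteq W\bigl(\Gamma(p^\circ(1,w),p^\circ(0,w))\bigr).
\end{equation}
If $P(1)=r(1)=1$, the points can be chosen so that $p^\circ(1^k)=1$.
\end{lemma}

By \eqref{eq:window}, $p^\circ$ is a stationary equilibrium with record length $k$. Choosing $\eta=1/k$ for $k\geq3$ in \eqref{eq:length} gives
\begin{equation}\label{eq:optimized}
|J_w|\leq k\,2^{1-k}\Bigl(1+\frac1{k-1}\Bigr)^{k-1}<\varepsilon_k
\qquad\text{for }w\in\{0,1\}^{k-1},
\end{equation}
which is the bound in Theorem~\ref{thm:main}. Honest and strategic agents behave identically on the resulting path. Honesty matters only through what would happen after a refusal.

Cooperation cannot be the unique outcome at this level of generality. If $F(b\pi)=0$, then $p_t=\pi s_t$ solves \eqref{eq:equilibrium} under every code, and no strategic agent helps.

\section{The full equilibrium set}\label{sec:folk}

We now drop the condition $F(b)=1$, so losses may be unbounded. After rescaling, a score can deliver every promise made in a given complete-record equilibrium. Play can therefore follow that equilibrium for a while and then switch to a continuation that forgets, without changing any earlier incentive.

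\begin{theorem}\label{thm:folk}
Let $F$ be continuous with $F(0)=0$, and let $\mathcal E$ be the set of equilibria of the complete-record game with $\pi=0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\varepsilon_k\leq\pi<1$ and $m\geq k$. For every $p^*\in\mathcal E$, there are a code and an equilibrium with record length $m$, possibly date-dependent, such that $p_t=p^*_t$ at every history for all $t\leq m-k+1$.
\item Suppose $\pi_n\to0$, $\pi_n>0$, and
\[
m_n-\log_2\frac1{\pi_n}-\log_2\log_2\frac1{\pi_n}\longrightarrow\infty.
\]
The set of pointwise limits of equilibria of the games $(m_n,\pi_n)$, over all sequences of codes, is exactly $\mathcal E$.
\end{enumerate}
\end{theorem}

In particular, every discounted cooperation rate attainable with a complete record is attainable in the limit. By Lemma~\ref{lem:unravel}(i), replacing $\pi_n$ with zero reduces the limit set to universal refusal.

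\section{Uniform losses}\label{sec:uniform}

This section uses the specification of \citet{LiLukyanov2025}: losses are uniform on $[0,1]$ and $b>1$. Write $\lambda=b(1-\pi)$. The condition $\lambda\geq1$, or $\pi\leq1-1/b$, describes the region in which defection by all strategic agents is an equilibrium of their model.

\subsection{The optimal code}

Define
\[
V=b\pi\sum_{i=0}^{m-1}(2\lambda)^i,\qquad \theta=\min\{1,1/V\}.
\]
The \emph{parity code} prescribes help with probability one if the record contains an even number of refusals, and with probability $1-\theta$ otherwise.

\begin{proposition}\label{prop:exact}
Suppose $0<\pi\leq1-1/b$. The largest value of $q_t(h)$ over all codes, equilibria, dates, and records is $\min\{1,V\}$. It is attained at the clear record in a stationary equilibrium under the parity code. Full cooperation is sustainable if and only if $V\geq1$. For fixed $b$, the smallest honest share that sustains it is
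\[
(1+o(1))\Bigl(2-\frac1b\Bigr)(2b)^{-m}\qquad\text{as }m\to\infty.
\]
\end{proposition}

At $V=1$ the code is a truncated form of stern judging \citep{Kandori1992,PSC2006}: an agent is good if she helped a good agent or refused a bad one. That norm makes the oldest entry matter in opposite directions after help and after refusal, which attains the factor two in Lemma~\ref{lem:unravel}. Taking $b$ close to one shows that the base two in Theorem~\ref{thm:main} cannot be improved even among distributions whose largest loss is strictly below $b$.

\subsection{A code without parameters}

Under the \emph{stigma code}, an honest agent helps if and only if the record is clear. She needs no knowledge of payoffs or of the honest share.

\begin{proposition}\label{prop:stigma}
Under the stigma code, a stationary equilibrium exists. If $\pi\geq b^{-m}$, every stationary equilibrium has full cooperation and recovery.
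\end{proposition}

Raising the honest share from $0$ to $b^{-m}$ therefore changes the only stationary outcome from universal refusal to universal help.

\subsection{Honest old agents who cooperate}\label{sec:active}

Now let both generations move, with the stage payoffs of \citet{LiLukyanov2025}. Mutual cooperation pays $1$, mutual defection pays $0$, and a unilateral defector receives $b$ while her partner loses $\ell$. Entrants are clear. At both ages, honest agents cooperate with clear partners and defect against stigmatized ones. Strategic old agents defect.

We change only how the label is assigned. An old agent displays a label $j\in\{0,\dots,m\}$ and is clear if $j=m$, as the initial old agent is. A young agent who defects receives label $0$, whatever her partner does. One who cooperates with label $j$ receives $\min\{j+1,m\}$. The label is a function of the last $m$ actions of young agents, and it is all that the next partner learns about the past.

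\begin{proposition}\label{prop:active}
Suppose $m\geq2$, $\pi\leq1-1/b$, and $2\pi\lambda^{m-2}\geq1$. This game has a Perfect Bayesian equilibrium in which every young agent cooperates on the path.
\end{proposition}

Under the original record rule, that outcome requires $\pi\geq1/2$. Here it is possible for arbitrarily small $\pi>0$, with $m$ of order $\log(1/\pi)$.

\section{General transfers and negative losses}\label{sec:robust}

\subsection{General transfers}

Neither binary actions nor additive payoffs are essential. Let each young agent choose a transfer in $\{0,\dots,K\}$ after seeing the last $m$ transfers. A strategic agent who gives $a$ and receives $a'$ obtains $u(a,a';\omega)$, where the private shocks $\omega$ are independent and identically distributed. Assume that $u$ is strictly decreasing in $a$ and nondecreasing in $a'$. Given a target $a^*>0$, write
\[
U(a,y;\omega)=y\,u(a,a^*;\omega)+(1-y)\,u(a,0;\omega).
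\]

\begin{proposition}\label{prop:general}
Suppose $u(a^*,a^*;\omega)>u(0,0;\omega)$ almost surely, and the tie $U(a^*,y;\omega)=U(0,z;\omega)$ has probability zero for each $y,z\in[0,1]$. If $\pi\geq\varepsilon_m$, there are a stationary code and a stationary equilibrium in which every agent transfers $a^*$ on the path.
\end{proposition}

\subsection{Negative losses}

The construction does rely on refusal needing no reward, which is the condition $\Gamma(y,y)=0$. It allows the worst score to lead to the middle of the score range after either action. When some agents enjoy helping, punishment must itself be rewarded, and the conclusion can fail completely.

\begin{proposition}\label{prop:negative}
Let $b=1$ and let losses be uniform on $[-0.9,-0.8]\cup[0.8,0.9]$. Full cooperation is sustainable with a complete record and no honest agents. For every finite $m$, every $\pi\leq1/2$, and every code, a strategic agent helps in equilibrium if and only if her loss is negative.
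\end{proposition}

A long record and some honesty are thus not always a substitute for a complete record.

\section{Conclusion}\label{sec:conclusion}

With private nonnegative losses, a bounded record supports no help when everyone is strategic. With a suitable code and an honest share of order $m2^{-m}$, it supports full cooperation whenever a complete record does. Honest agents need only respond to the entry that is about to be forgotten, with strategic incentives magnifying that response from one generation to the next. In the worst case, one more entry is worth about as much as doubling their number.

Two questions remain. The upper and lower bounds on the honest share differ by the factor $2em$, which accounts for the $\log\log$ term in \eqref{eq:mstar}. We also do not know whether a single code, independent of $F$, can serve for all the distributions in Theorem~\ref{thm:main}.

\appendix

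\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:unravel}}

\begin{proof}
Let $h,h'$ be date-$t$ records that differ only in entry $k$. If $k=m$, then $ah=ah'$ for both actions $a$. Hence $q_t(h)=q_t(h')$ and $I_m\leq\pi$. If $k<m$, then $ah$ and $ah'$ differ only in entry $k+1$, so
\begin{equation}\label{eq:gap}
|\Delta_t(h)-\Delta_t(h')|\leq2I_{k+1}.
\end{equation}
Moreover, $|\Delta_t(h)|\leq I_1$ at every date and record.

If $\pi=0$, downward induction gives $I_k=0$ for all $k$. Then $\Delta_t(h)=0$ and $p_t(h)=F(0)=0$. If $F$ is $L$-Lipschitz, \eqref{eq:equilibrium} and \eqref{eq:gap} give
\begin{equation}\label{eq:recursion}
I_k\leq\pi+2bL(1-\pi)I_{k+1}.
\end{equation}
Thus $I_1\leq\pi\sum_{i=0}^{m-1}[2bL(1-\pi)]^i$, and $q_t(h)\leq F(bI_1)\leq bLI_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

\begin{proof}
Let $\mathcal K$ be the set of nondecreasing, $1/(2\eta)$-Lipschitz functions $P$ on $[-1,1]$ with $P(-1)=0$ and $P(1)=1$. It is convex and contains $x\mapsto(1+x)/2$. By the Arzel\`a--Ascoli theorem it is compact in the supremum norm.

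For $P\in\mathcal K$ and $y\in[0,1]$, put
\[
H_P(y)=\Gamma(P(y),P(-y)),\qquad M_P(y)=(1-\eta)y+\eta H_P(y).
\]
Admissibility implies that $H_P$ is continuous and nondecreasing, with $H_P(0)=0$ and $H_P(1)=1$. Therefore $M_P$ is an increasing homeomorphism of $[0,1]$, and $|M_P(y)-M_P(y')|\geq(1-\eta)|y-y'|$. Define
\[
r_P(x)=M_P^{-1}\Bigl(\frac{1+x}{2}\Bigr),\qquad (TP)(x)=H_P(r_P(x)).
\]
Both functions are continuous and nondecreasing, with values $0$ at $-1$ and $1$ at $1$. By construction,
\begin{equation}\label{eq:budgetT}
(1-\eta)r_P(x)+\eta(TP)(x)=\frac{1+x}{2}.
\end{equation}
Since $r_P$ is nondecreasing, $\eta[(TP)(x')-(TP)(x)]\leq(x'-x)/2$ whenever $x<x'$. Hence $TP\in\mathcal K$.

To see that $T$ is continuous, take $P,Q\in\mathcal K$ and fix $x$. Using \eqref{eq:budgetT} and $M_P(r_P(x))=M_Q(r_Q(x))$,
\begin{align*}
\eta\,|(TP)(x)-(TQ)(x)|
&=(1-\eta)\,|r_P(x)-r_Q(x)|\\
&\leq|M_P(r_P(x))-M_P(r_Q(x))|\\
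&=|M_Q(r_Q(x))-M_P(r_Q(x))|
\leq\eta\,\|H_P-H_Q\|_\infty .
\end{align*}
The last expression tends to zero with $\|P-Q\|_\infty$, because $\Gamma$ is uniformly continuous.

By Schauder's theorem, a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point. Choose $P=TP$ and $r=r_P$. The equality $P=TP$ is \eqref{eq:promise}, and \eqref{eq:budgetT} becomes \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fading}}

\begin{proof}
Apply Lemma~\ref{lem:score} with $\eta=1-1/(2\rho)$. Set $p_t(h)=P(\psi_h(1))$, where the empty history corresponds to the identity map. Equation \eqref{eq:promise} gives \eqref{eq:equilibrium} with $\pi=0$. Since $r(1)=P(1)=1$, everyone helps on the path. If two histories share their last $n$ actions $w$, both help probabilities lie in $J_w$. By \eqref{eq:length}, they differ by at most $\rho^n/\eta=2\rho^{n+1}/(2\rho-1)$.

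Inequality \eqref{eq:recursion} also holds with a complete record. For uniform losses on $[0,b]$ and $\pi=0$, it reads $I_k\leq2I_{k+1}$. Thus $I_1\leq2^{k-1}I_k$ for every $k$. If $I_k=o(2^{-k})$, then $I_1=0$ and nobody helps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}

\begin{proof}
Fix $w\in\{0,1\}^{k-1}$ and write $J_w=[\alpha,\alpha+\delta]$, where $\delta\leq\pi<1$. Let $q_w=\alpha/(1-\delta)$, which lies in $[0,1]$ because $\alpha+\delta\leq1$. Then
\[
J_w=\bigl[q_w-\delta q_w,\ q_w+\delta(1-q_w)\bigr]
\subseteq\bigl[q_w-\pi q_w,\ q_w+\pi(1-q_w)\bigr]=W(q_w).
\]
In particular $q_w\in J_w$, so we can choose $x_w\in X_w$ with $P(x_w)=q_w$. By \eqref{eq:promise},
\[
\Gamma(p^\circ(1,w),p^\circ(0,w))=P(x_w)=q_w.
\]
This proves the inclusion in \eqref{eq:cut}.

Next let $h=(w,a)$ and $v=(h_2,\dots,h_k)$. Then $p^\circ(h)=P(\psi_{h_1}(x_v))$, and
\[
\psi_{h_1}(x_v)\in\psi_{h_1}(X_v)=X_h=\psi_w\bigl(\psi_a([-1,1])\bigr)\subseteq X_w.
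\]
Hence $p^\circ(h)\in J_w$.

Finally, suppose $P(1)=r(1)=1$ and let $w=1^{k-1}$. Then $1\in X_w$ and $\alpha+\delta=1$, so $q_w=1$. We may take $x_w=1$, which gives $p^\circ(1^k)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For part (ii), apply Lemma~\ref{lem:unravel} with $bL=1$. It gives $q_t(h)\leq(2^m-1)\pi$, and so $p_t(h)\leq\pi+q_t(h)\leq2^m\pi$.

For part (i), note that $\varepsilon_m\leq\pi<1$ implies $m\geq5$. Apply Lemma~\ref{lem:score} with $\eta=1/m$. By \eqref{eq:optimized}, Lemma~\ref{lem:cut} applies with $k=m$. Keep the notation of its proof and define
\[
s(w,a)=\frac{p^\circ(w,a)-(1-\pi)q_w}{\pi}.
\]
This lies in $[0,1]$ by \eqref{eq:cut}, and $(p^\circ,s)$ satisfies \eqref{eq:equilibrium}. Play starts at the padded record $1^m$, where $p^\circ(1^m)=1$. Cooperation is therefore full.

It remains to prove recovery when $F(\bar\ell)=1$ for some $\bar\ell<b$. Put $G(d)=F(bd)$. Let $x^*\leq0$ be the fixed point of the contraction $\psi_0=-r$. We claim that $P(x^*)>0$.

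Suppose instead that $P(x^*)=0$. For $x\geq x^*$ we have $-r(x)\leq x^*$, so $P(-r(x))=0$ and \eqref{eq:promise} gives $P(x)=G(P(r(x)))$. Since $r(x)\geq0\geq x^*$, this identity can be iterated:
\[
P(x^*)=G^n\bigl(P(r^n(x^*))\bigr)\qquad\text{for all }n\geq1,
\]
where powers denote composition. The contraction $r$ fixes $1$, so $P(r^n(x^*))\to1$. As $G=1$ on $[\bar\ell/b,1]$, the right side equals one for large $n$. This contradiction proves the claim.

It follows that $p^\circ(1,w)=P(r(x_w))\geq P(x^*)>0$ for every $w$. Help also has positive probability at $0^m$. To see this, take $w=0^{m-1}$. If $x_w\geq x^*$, then $p^\circ(0^m)\geq(1-\pi)P(x_w)>0$. If $x_w<x^*$, then $\psi_0(x_w)\geq x^*$ and $p^\circ(0^m)=P(\psi_0(x_w))>0$.

From any record, therefore, some agent helps within $m+1$ periods with positive probability. After that, a run of $m$ helps has positive probability. The record is a finite Markov chain whose absorbing state $1^m$ is accessible from every state, so it is absorbed there almost surely.
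\end{proof}

\subsection{Proof of Theorem~\ref{thm:folk}}

\begin{proof}
For part (i), let $G(d)=F(bd)$ and $S=\sup_{t,h}p^*_t(h)$. If $S=0$, take $p=s=0$. Suppose $S>0$. Every reward gap under $p^*$ is at most $S$, so $S\leq G(S)$. Since $G(1)\leq1$, there is $\bar p\in[S,1]$ with $G(\bar p)=\bar p$.

The function $(y,z)\mapsto G(\bar p(y-z))/\bar p$ is admissible, and $\varepsilon_k<1$ implies $k\geq5$. Apply Lemma~\ref{lem:score} to this function with $\eta=1/k$, and multiply the resulting promise function by $\bar p$. This gives $P$ and $r$ that satisfy \eqref{eq:promise} for $\Gamma(y,z)=G(y-z)$, with $P$ mapping onto $[0,\bar p]$. Bound \eqref{eq:optimized} still holds because $\bar p\leq1$. Let $p^\circ$ be given by Lemma~\ref{lem:cut}.

Put $N=m-k+1$. For every history $h$ of length $N$, choose $x(h)$ with $P(x(h))=p^*_N(h)$. Up to date $m$ the record contains the whole history, so we can define
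\begin{align*}
p_t&=p^*_t &&\text{for }t\leq N,\\
p_t(v,h)&=P\bigl(\psi_v(x(h))\bigr) &&\text{for }N\leq t\leq m,\ v\in\{0,1\}^{t-N},\ h\in\{0,1\}^N,\\
p_t(h)&=p^\circ(h_1,\dots,h_k) &&\text{for }t>m.
\end{align*}
The first two definitions agree at $t=N$.

We check \eqref{eq:window}. For $t<N$, $p_t=q_t$ because $p^*\in\mathcal E$. For $N\leq t<m$, $p_t=q_t$ by \eqref{eq:promise}. Both cases are covered because $q\in W(q)$. For $t\geq m$, let $w$ be the last $k-1$ actions. Then $q_t=\Gamma(p^\circ(1,w),p^\circ(0,w))$. Also $p_t\in J_w$, by definition when $t=m$ and by \eqref{eq:cut} when $t>m$. The inclusion in \eqref{eq:cut} completes the check.

For part (ii), let $k_n=\lceil\log_2(1/\pi_n)+\log_2\log_2(1/\pi_n)\rceil+4$. Then $\varepsilon_{k_n}\leq\pi_n$ for large $n$, and $m_n-k_n\to\infty$. By part (i), every element of $\mathcal E$ is a pointwise limit of equilibria. Conversely, $|p_t(h)-q_t(h)|\leq\pi_n$ in every equilibrium of game $n$. Since $m_n\to\infty$ and $F$ is continuous, every pointwise limit satisfies \eqref{eq:equilibrium} with $\pi=0$ and a complete record.
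\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

\begin{proof}
Lemma~\ref{lem:unravel} with $L=1$ gives $q_t(h)\leq\min\{1,V\}$. For the converse, let $\chi_0=1$ and $\chi_j(h)=\prod_{i=1}^j(2h_i-1)$. The parity code is $s=1-\theta(1-\chi_m)/2$. Define
\[
q=b\theta\pi\sum_{j=0}^{m-1}(2\lambda)^{m-1-j}\chi_j,\qquad p=\pi s+(1-\pi)q.
\]
Since $2\lambda\geq2$, the coefficient of $\chi_0$ exceeds the sum of the others. Hence $0\leq q(h)\leq q(1^m)=\theta V=\min\{1,V\}$.

For $1\leq j\leq m$ we have $\chi_j(1h)-\chi_j(0h)=2\chi_{j-1}(h)$. The reward gap under $p$ is therefore
\[
\Delta=\theta\pi\chi_{m-1}+\theta\pi\sum_{j=1}^{m-1}(2\lambda)^{m-j}\chi_{j-1}=\frac qb .
\]
Thus $F(b\Delta)=q$, and $p$ is an equilibrium. Because $s(1^m)=1$, it has full cooperation when $V\geq1$. When $V<1$, the upper bound rules full cooperation out.

Finally, $V$ lies between $(1-\pi)^{m-1}\bar V$ and $\bar V$, where $\bar V=b\pi[(2b)^m-1]/(2b-1)$. For $\pi=O((2b)^{-m})$, the factor $(1-\pi)^{m-1}$ tends to one and eventually $\pi\leq1-1/b$. This gives the asymptotic threshold.
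\end{proof}

\subsection{Proof of Proposition~\ref{prop:stigma}}

\begin{proof}
The right side of \eqref{eq:equilibrium} defines a continuous map of $[0,1]^{\{0,1\}^m}$ into itself. Brouwer's theorem gives a stationary equilibrium.

Fix any stationary equilibrium $p$. We first show that $p(h)=p(h')$ whenever $h,h'$ differ only in entry $k$ and have a zero in some entry $i<k$. Honest agents refuse at both records. If $k=m$, the successor records coincide. If $k<m$, then $ah$ and $ah'$ have the same property with $k+1$ in place of $k$. The assertion follows by downward induction on $k$.

Thus $p$ depends only on the number $j\in\{0,\dots,m\}$ of leading ones in the record. Denote its values by $v_j$. Put $y_j=v_j-v_0$ and $\Phi(y)=(1-\pi)F(by)$. The equilibrium conditions are
\[
v_j=\Phi(y_{j+1})\quad(0\leq j<m),\qquad v_m=\pi+\Phi(y_m).
\]
Hence $v_m-v_{m-1}=\pi$, and $v_j-v_{j-1}=\Phi(y_{j+1})-\Phi(y_j)$ for $1\leq j<m$. By downward induction, all these increments are nonnegative.

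Suppose $v_m<1$. Then $by_m<1$, so $\Phi(y)=\lambda y$ on $[0,y_m]$ and $v_j-v_{j-1}=\pi\lambda^{m-j}$ for $1\leq j\leq m$. It follows that $by_m=c_m$, where $c_n=b\pi\sum_{i=0}^{n-1}\lambda^i$. But $c_1=b\pi$ and
\[
c_{n+1}=b\,[\pi+(1-\pi)c_n]\geq b\min\{1,c_n\}.
\]
Thus $c_m\geq\min\{1,b^m\pi\}=1$, a contradiction. So $v_m=1$ and cooperation is full.

If $v_0=0$, then $v_j=\Phi(v_{j+1})$ for all $j<m$. Starting from $v_m=1$, this gives $v_0>0$, a contradiction. Therefore $v_j\geq v_0>0$ for all $j$. The clear record is reached within $m$ periods with probability at least $v_0^m$ from every record, which proves recovery.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:active}}

\begin{proof}
Let $v_j$ be the probability that a young agent cooperates with label $j$. We construct an equilibrium with $v_m=1$. On its path every old agent is clear, so Bayes' rule says that a clear old agent is honest with probability $\pi$. Off the path, let a stigmatized old agent be believed strategic.

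These beliefs are limits of Bayesian beliefs. An honest agent never acquires a label in $\{1,\dots,m-1\}$, and acquires label $0$ only after an earlier deviation. If the strategic young agent at date $t$ trembles with probability $\epsilon^{1/(t+1)}$, then as $\epsilon\to0$ a label $0$ is attributed to a tremble by its holder.

A strategic agent with label $j$ earns $bv_j$ when old. Write $z=v_0$. Against a clear old agent, cooperation gives a strategic young agent $\pi-(1-\pi)\ell+b$, and defection gives $\pi b+bz$. All types are willing to cooperate if
\[
z\leq\bar z,\qquad\text{where } b(1-\bar z)=1+\pi(b-2).
\]
The right side equals $(1-\pi)+\pi(b-1)\in(0,b)$, so $\bar z\in(0,1)$. Against a label $j<m$, she expects defection and cooperates when $\ell<b(v_{j+1}-z)$. Accordingly, for $z\in[0,\bar z]$ define
\[
v_m(z)=1,\qquad v_j(z)=(1-\pi)F\bigl(b(v_{j+1}(z)-z)\bigr)\quad(j<m).
\]
Any $z\in[0,\bar z]$ with $v_0(z)=z$ gives the required equilibrium.

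Write $v_j(\bar z)=(1-\pi)(1-d_j)$ for $j<m$, with $d_j\in[0,1]$. For $j\leq m-2$,
\[
b\bigl(v_{j+1}(\bar z)-\bar z\bigr)=1-2\pi-\lambda d_{j+1},
\qquad\text{so}\qquad d_j=\min\{1,\,2\pi+\lambda d_{j+1}\}.
\]
Since $\lambda\geq1$, we obtain $d_0\geq\min\{1,2\pi\lambda^{m-2}\}=1$. Hence $v_0(\bar z)=0<\bar z$, while $v_0(0)\geq0$. The function $v_0$ is continuous, so it has a fixed point in $[0,\bar z]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:general}}

\begin{proof}
Define $\Gamma(y,z)=\Pr[U(a^*,y;\omega)>U(0,z;\omega)]$. Ties have probability zero, so dominated convergence shows that $\Gamma$ is continuous. It has the required monotonicity because $u$ is nondecreasing in $a'$. We have $\Gamma(y,y)=0$ because $u$ is strictly decreasing in $a$, and $\Gamma(1,0)=1$ by assumption. Thus $\Gamma$ is admissible. Lemmas~\ref{lem:score} and~\ref{lem:cut} give $p^\circ$ and $s$ as in the proof of Theorem~\ref{thm:main}.

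Let agents read a recorded transfer as $1$ if it is at least $a^*$, and as $0$ otherwise. Honest agents transfer $a^*$ with probability $s$ and zero otherwise. All transfers in the same class induce the same behavior by the successor, so the smallest one is strictly best in its class. A strategic agent therefore chooses between $0$ and $a^*$, and $\Gamma$ gives the probability that she chooses $a^*$. Hence \eqref{eq:equilibrium} is the equilibrium condition, and $p^\circ(1^m)=1$ gives the stated path.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:negative}}

\begin{proof}
With a complete record, let $p_t(h)=1$ if $h$ contains an even number of refusals, and $p_t(h)=0$ otherwise. The reward gap is $1$ in the first case and $-1$ in the second. Since $F(1)=1$ and $F(-1)=0$, this is an equilibrium with full cooperation.

Now let $m$ be finite and $\pi\leq1/2$. As $F=1/2$ on $[-0.8,0.8]$, we have $|F(d)-F(d')|\leq1/2$ whenever $|d-d'|\leq3/2$. The inequalities $I_m\leq\pi$ and \eqref{eq:gap} did not use the sign of the losses. If $I_{k+1}\leq3/4$, then \eqref{eq:gap} gives
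\[
I_k\leq\pi+\frac{1-\pi}{2}\leq\frac34 .
\]
By downward induction, $|\Delta_t(h)|\leq I_1\leq3/4$. Every loss has absolute value at least $0.8$, so its sign determines the action.
\end{proof}

\end{document}
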